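# The data capacity needed for robust stabilization under channel blackouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much data capacity is needed to stabilize a linear plant over a known time-varying channel when the model is slightly uncertain. The plant is controllable. The uncertainty is time-varying, has norm at most $\delta$, and couples all modes. The channel has bounded rate and packet size, and the decoder sees reception times but no exact time stamps. Let $\lambda_1\ge\dots\ge\lambda_n$ be the real parts of the plant's eigenvalues. With an exact model, the threshold for a decay rate $\alpha>-\lambda_1$ is $\sum_i[\lambda_i+\alpha]_+/\ln2$ bits per unit time. We show that the threshold which guarantees this decay rate on every channel, for some $\delta>0$, is exactly $n(\lambda_1+\alpha)/\ln2$. Thus the factor $n$ in the blackout condition of Tallapragada, Franceschetti and Cortés cannot be lowered by any robust event-triggered design. For strategies with prescheduled transmissions, we also identify the best decay rate on each individual channel, up to an error that vanishes with $\delta$. The same holds for general event-triggered strategies on slowly varying piecewise constant channels.

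## 1 Introduction

A controller that loses its feedback link must rely on what it learned beforehand. Tallapragada, Franceschetti and Cortés [1] showed how an event-triggered encoder can prepare for such blackouts while preserving a decay rate $\alpha$ of the state. Their design gives every coordinate the same number of bits. Its feasibility condition [1, Lemma 5.5 and Theorem 5.6] asks for a data capacity of at least

$$
n(\|A\|_\infty+\alpha)/\ln 2 \tag{1}
$$

bits per unit time over each cycle of availability and blackout. This can be $n$ times the amount in the data-rate theorem, even when $A$ is diagonal. One would therefore expect a better allocation of bits to remove the factor $n$. We show that, over the channels of [1], this improvement requires an exact model. The reason is that during a long blackout an arbitrarily weak unknown coupling spreads the uncertainty of the fastest mode to all the others, including the stable ones.

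*Literature review:* For a known plant, the minimum rate is a sum of contributions from the individual modes [2,3]. Designs for time-varying channels likewise divide the bits among the modes, both for random rates [4] and under denial of service [5]. For uncertain plants, [6] gives sufficient conditions at a fixed rate, [7] allows stochastic rates, and [8] treats a scalar plant with a random gain. The closest converse is that of Okano and Ishii [9], for interval uncertainty and random packet losses. It is expressed through the product of the poles and reduces to the nominal bound when the uncertainty vanishes. We know of no earlier lower bound for a linear time-invariant plant that stays above the nominal one in this limit.

A converse for event-triggered control must also account for information carried by timing. The work [10] does so for a given triggering rule. We cover all rules by counting channel outputs, as is done for noiseless channels [11] and zero-error timing channels [12]. That small perturbations can transfer growth between directions is a classical idea in the theory of Lyapunov exponents [13].

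*Statement of contributions:* All results assume a controllable plant and a time-varying uncertainty that reaches and sees every mode. The channel is known, with bounded rate and packet size and without exact time stamps. Decay rates are understood up to a multiplicative constant.

Our first contribution is an allocation problem that bounds the best decay rate from both sides (Theorems 5.4 and 6.1). Its variables are the logarithmic widths of the decoder's uncertainty, which may differ by at most $\ln(1/\delta)$. For prescheduled transmissions the gap between the bounds vanishes with $\delta$ on every channel. For general event-triggered strategies we take the channel piecewise constant, and the gap has an extra term proportional to how often the channel changes.

Our second contribution is the exact limit to improving (1). The norm $\|A\|_\infty$ can be replaced by $\lambda_1$. For every plant, no smaller average data capacity guarantees robustness on all channels (Theorem 6.2).

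Our third contribution is a pair of closed-form solutions, for channels with slots of diverging length and for periodic blackouts with a long period (Corollaries 6.4 and 6.5). The first shows that the best decay rate can be discontinuous at $\delta=0$. The second gives the asymptotic trade-off between data capacity, blackout length and model accuracy.

*Notation:* We write $[a]_+=\max\{a,0\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue outer measure of a set. Sums, maxima and inequalities involving a vector and a scalar are componentwise. The letter $M$ denotes positive constants that may change from line to line. They depend only on the plant matrices and on the constant $\kappa$ of Section 3.

## 2 Problem statement

### 2.1 System description

The plant is

$$
\dot x=Ax+Bu+Ew,\qquad |w(t)|\le\delta\,|Fx(t)|, \tag{2}
$$

with $x\in\mathbb R^n$, $|x(0)|\le1$, $w$ measurable, and *uncertainty level* $\delta\in[0,1)$. Equivalently, the state matrix is $A+E\Delta(t)F$ with $\|\Delta(t)\|_2\le\delta$. We put $\ell=\ln(1/\delta)$, with $\ell=\infty$ for $\delta=0$.

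Throughout, $(A,B)$ and $(A,E)$ are controllable and $(F,A)$ is observable. This covers unstructured uncertainty, $E=F=I$. It also covers a single uncertain scalar when $A$ is cyclic and $E$ and $F$ are a generic column and row.

Let $\lambda=(\lambda_1,\dots,\lambda_n)$ list the real parts of the eigenvalues of $A$ in nonincreasing order. For $c\ge0$, define

$$
H(\alpha)=\sum_{i=1}^n[\lambda_i+\alpha]_+,\qquad
v(c)=\max\{\alpha:H(\alpha)\le c\}=\min_{1\le k\le n}\frac{c-\lambda_1-\dots-\lambda_k}{k}.
$$

The function $v$ is concave, and $v(0)=-\lambda_1$.

### 2.2 Communication channel

We use the channel of [1]. It is given by functions $R(t)\in(0,R^{\max}]$ and $\bar p(t)\in\{0,\dots,p^{\max}\}$, with $\bar p(0)=0$. A packet sent at time $t$ has $np$ bits, where $1\le p\le\bar p(t)$. It arrives at an unknown time in $[t,t+p/R(t)]$, and we call the right endpoint its *deadline*. No packet may be sent before its predecessor arrives. A *blackout* is an interval on which $\bar p=0$.

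A *schedule* is a sequence of transmission times and sizes in which no packet is sent before the previous deadline. The *data capacity* $\mathcal D(s,t)$ is the largest number of bits in a schedule whose transmission times and deadlines lie in $[s,t]$.

The channel is *piecewise constant* if $R$ and $\bar p$ are constant on slots $(\theta_j,\theta_{j+1}]$, with $\theta_0=0$ and $\theta_j\to\infty$. In that case $J(s,t)$ is the number of slots that meet $(s,t]$.

### 2.3 Encoding and decoding

An *event-triggered strategy* consists of a deterministic causal encoder and decoder. The encoder chooses the times, sizes and contents of packets from the history of the closed loop. The decoder computes $u(t)$ from the sizes, contents and reception times of the packets received up to $t$. Both know the plant matrices, $\delta$ and the entire channel.

We require only that an initial state, a locally bounded $w$ and a causal choice of delays determine a run with locally integrable $u$. A strategy is *scheduled* if its transmissions follow a schedule fixed in advance.

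The update law of [1] also uses the transmission times at the decoder. An exact time stamp can carry unlimited information, so a converse must exclude it. Remark 6.3 discusses stamps of finite resolution.

### 2.4 Control objective

A strategy *achieves rate $\alpha$ at level $\delta$* if $e^{\alpha t}|x(t)|$ is bounded uniformly over $t\ge0$, all runs satisfying (2), and all delays. The objective $V(x(t))\le V_d(0)e^{-\beta t}$ of [1], with $V$ quadratic and positive definite, implies this with $\alpha=\beta/2$. The converse holds when $V_d(0)$ is large enough.

Given one of the two classes of strategies, let $\alpha^*(\delta)$ be the supremum of the rates it achieves. This function is nonincreasing in $\delta$.

## 3 Capacity profiles

The *record* of an interval lists the sizes, contents and reception times of the packets sent during it. The record of $(0,t]$ determines the input on $[0,t]$.

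Let $\kappa\ge1$ and $\nu\in[0,1]$. Let $C$ be nondecreasing, with $C(0)=0$ and $C(t)-C(s)\le\kappa(1+t-s)$ for $s<t$. For a given class of strategies, we make two definitions.

* $C$ is an *upper $(\kappa,\nu)$-profile* if the following holds for each strategy and each $s\ge0$. There is a causal rule for the delays of packets sent after $s$ such that, for every $t>s$, the record of $(s,t]$ takes at most $e^{C(t)-C(s)+\kappa+\nu(t-s)}$ values.
* $C$ is a *lower $(\kappa,\nu)$-profile* if, for all $s<t$, the class contains a code for at least $e^{C(t)-C(s)-\kappa-\nu(t-s)}$ messages. Each message is sent on a schedule within $[s,t]$ and is decoded by time $t$, whatever the delays and later transmissions.

A *profile* is a function with both properties.

**Lemma 3.1** *(Data capacity is a profile).* On every channel, $C(t)=\mathcal D(0,t)\ln2$ is a $(\kappa,0)$-profile for scheduled strategies, with $\kappa$ depending only on $n,R^{\max},p^{\max}$.

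*Proof.* Schedules can be concatenated. Moreover, at most one packet of a schedule is sent before $s$ with a deadline after $s$. Hence

$$
\mathcal D(s,t)\le\mathcal D(0,t)-\mathcal D(0,s)\le\mathcal D(s,t)+np^{\max}.
$$

Also $\mathcal D(s,t)\le nR^{\max}(t-s)$. An optimal schedule conveys $2^{\mathcal D(s,t)}$ messages. With maximal delays, the record of $(s,t]$ is determined by at most $\mathcal D(s,t)+np^{\max}$ bits. ∎

General strategies can also signal through timing and packet size. For an integer $m\ge1$, let $\gamma(m)$ be the positive solution of

$$
\sum_{p=1}^m\frac{2^{np}}{e^{p\gamma}-1}=1. \tag{3}
$$

Substitution shows that $n\ln2<\gamma(m)<n\ln2+\ln3$. Set $c(t)=0$ during blackouts, and otherwise

$$
c(t)=\begin{cases}R(t)\,n\ln 2&\text{for scheduled strategies},\\ R(t)\,\gamma(\bar p(t))&\text{for event-triggered strategies}.\end{cases} \tag{4}
$$

**Lemma 3.2** *(Piecewise constant channels).* On a piecewise constant channel, $C(t)=\int_0^tc$ has both profile properties with $\kappa+\nu(t-s)$ replaced by $\kappa_0J(s,t)$. Here $\kappa_0$ depends only on $n$ and $p^{\max}$.

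*Proof.* The counts multiply over slots. It therefore suffices to treat the part $(s',s'+L]$ of $(s,t]$ in one slot, with rate $R$ and $\bar p=m\ge1$.

A *word* is a finite sequence of triples $(p,k,z)$ with $1\le p\le m$, $k\ge1$ and $z\in\{0,1\}^{np}$. Its length is the sum of the products $kp$. The number $U_j$ of words of length $j$ satisfies $U_0=1$ and $U_j=\sum_{kp\le j}2^{np}U_{j-kp}$. By (3), the weights $2^{np}e^{-\gamma kp}$ sum to one. Thus $U_je^{-\gamma j}$ is a positive, aperiodic renewal sequence with finite mean. It is at most one, and by the renewal theorem it has a positive limit, so it is bounded away from zero.

For the upper bound, let $a$ be the reception time of the previous packet sent in the interval, or $s'$ if there is none. Deliver a packet of $np$ bits at the first point $a+kp/R$ strictly after its transmission. This delay is allowed. The record is then specified by a word of length at most $RL+m$, and there are at most $2e^{\gamma(RL+m)}$ such words.

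For the lower bound, send nothing if $RL\le1$. Otherwise let $j=\lceil RL\rceil-2$ and $h=L/(j+1)>1/R$, and take the words of length $j$ as messages. If $(p,k,z)$ is preceded by triples of total length $i$, send $z$ at time $s'+(1+i+(k-1)p)h$. Its deadline is strictly before $s'+(1+i+kp)h\le s'+L$. The decoder knows $i$ by induction, reads $p$ from the size, and finds $k$ from the reception time.

For scheduled strategies, use only triples with $p=k=1$ in the lower bound. In the upper bound, use maximal delays and note that at most $n(RL+m)$ bits are sent. ∎

## 4 Allocation of capacity among the modes

Fix a function $C$ as in Section 3 and $\ell\in[0,\infty]$. An *$\ell$-plan* is a map $y:[0,\infty)\to\mathbb R^n$ such that

$$
\max_iy_i(t)-\min_iy_i(t)\le\ell\qquad(t\ge0), \tag{5a}
$$

$$
\sum_i\big[\lambda_i(t-s)+y_i(s)-y_i(t)\big]_+\le C(t)-C(s)\qquad(0\le s<t). \tag{5b}
$$

One should think of $e^{y_i}$ as the decoder's uncertainty about mode $i$. Condition (5b) charges for every reduction relative to open-loop growth. Since $[\cdot]_+$ is subadditive, it suffices to check (5b) within each closed interval of a locally finite partition.

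Write $Y=\max_iy_i$. The *rate* of a plan is $\liminf_{t\to\infty}(-Y(t)/t)$, and $\Lambda(\ell)$ is the supremum of the rates of $\ell$-plans.

**Lemma 4.1** *(Properties of $\Lambda$).* Let $\underline c=\liminf_{t\to\infty}C(t)/t$. Then

(i) $\underline c/n-\lambda_1\le\Lambda(\ell)\le\Lambda(\infty)=v(\underline c)$;

(ii) $\Lambda(\ell')\ge\Lambda(\ell)-\kappa(1-\ell'/\ell)$ for $0\le\ell'<\ell<\infty$.

*Proof.* The $0$-plan $y_i=\lambda_1t-C(t)/n$ gives the first inequality. If a plan has rate above $\alpha$, then (5b) with $s=0$ and $t\to\infty$ gives $H(\alpha)\le\underline c$. Hence $\Lambda(\infty)\le v(\underline c)$. For $\underline c=0$, the first plan attains this bound. For $\underline c>0$, it is attained by $y_i=\lambda_it-[\lambda_i+v(\underline c)]_+C(t)/\underline c$.

For (ii), let $y$ be an $\ell$-plan of finite rate $\rho$, and put $\vartheta=\ell'/\ell$. Then $\vartheta y+(1-\vartheta)\lambda_1t$ is an $\ell'$-plan of rate $\rho-(1-\vartheta)(\rho+\lambda_1)$. By (i), $\rho+\lambda_1\le\underline c\le\kappa$. ∎

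The next two results evaluate $\Lambda$ for finite $\ell$.

**Proposition 4.2** *(Long slots).* Let $C(t)=\int_0^tc$, where $c$ is any bounded nonnegative function that is constant on slots. Let $\bar v=\liminf_{t\to\infty}\frac1t\int_0^tv(c(s))\,ds$. For finite $\ell$,

$$
\bar v\le\Lambda(\ell)\le\bar v+\ell\,\limsup_{t\to\infty}J(0,t)/t.
$$

*Proof.* Since $H(v(c))\le c$, the map $y_i(t)=-\int_0^tv(c)$ is a $0$-plan. Conversely, take any $\ell$-plan and any $(s,t]$ within one slot. Conditions (5) give

$$
H\Big(\frac{Y(s)-Y(t)-\ell}{t-s}\Big)\le c.
$$

Thus $Y(s)-Y(t)\le v(c)(t-s)+\ell$. Summing over slots proves the upper bound. ∎

**Proposition 4.3** *(Periodic blackouts).* Suppose $C$ grows with slope $c$ for a time $T_a>0$, stays constant for a time $T_b>0$, and repeats this pattern with period $P=T_a+T_b$. Then $\Lambda(\ell)\ge\alpha$ if and only if

$$
cT_a\ge\Psi(\alpha):=\sum_{i=1}^n\Big[(\lambda_i+\alpha)P+\big[(\lambda_1-\lambda_i)T_b-2\ell\big]_+\Big]_+. \tag{6}
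$$

*Proof.* Put $g_i=\max\{\lambda_iT_b,\lambda_1T_b-2\ell\}$, so that $\Psi(\alpha)=\sum_i[\lambda_iT_a+g_i+\alpha P]_+$.

Take an $\ell$-plan of rate above some $\alpha'<\alpha$. During a blackout, $y_i$ increases by at least $\lambda_iT_b$, by (5b). By (5a), its increase is also at least that of $y_1$ minus $2\ell$. Hence it increases by at least $g_i$.

During the $k$th open slot, $y_i$ increases by at least $\lambda_iT_a-b_i^k$, where $b_i^k\ge0$ and $\sum_ib_i^k\le cT_a$. For large $N$ we have $y_i(NP)\le-\alpha'NP$, and therefore

$$
\sum_{k=1}^Nb_i^k\ge\big[y_i(0)+N(\lambda_iT_a+g_i+\alpha'P)\big]_+.
$$

Sum over $i$, divide by $N$, and let $N\to\infty$ and then $\alpha'\uparrow\alpha$. This gives (6).

Conversely, assume (6). Let $y_i(t)+\alpha t$ move linearly from $-(g_i+\alpha T_b)/2$ to $(g_i+\alpha T_b)/2$ during each blackout, and linearly back during each open slot. The $g_i$ differ by at most $2\ell$, so (5a) holds. In blackouts $\dot y_i=g_i/T_b\ge\lambda_i$, and in open slots $\sum_i[\lambda_i-\dot y_i]_+=\Psi(\alpha)/T_a\le c$. Thus $y$ is an $\ell$-plan of rate $\alpha$. ∎

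## 5 Limits on the robust decay rate

Here we extract a plan from an arbitrary strategy. The difficulty is that the decoder's uncertainty set can have any shape. Its volume does not retain the individual widths needed in (5a), so we introduce a finer measure of size.

From now on, $A$ is in real Jordan form, ordered by decreasing real part, with the nilpotent part below the diagonal. This changes norms by constant factors and turns the initial set into an ellipsoid. Write $x=(x_1,\dots,x_q)$ according to the diagonal blocks, whose sizes are $n_b\in\{1,2\}$. We identify a vector indexed by blocks with the vector in $\mathbb R^n$ that repeats its $b$th entry $n_b$ times.

### 5.1 Thick sets

We define thickness by recursion on $q$. For $q=0$, a set is thick if it is nonempty. For $q\ge1$, the *base* of $S$ is the set of $x_1$ whose section $\{(x_2,\dots,x_q):x\in S\}$ is $(y_2,\dots,y_q)$-thick. The set $S$ is *$y$-thick* if its base has outer measure at least $e^{n_1y_1}$.

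Thickness is preserved by translating or enlarging the set, and by decreasing $y$. No measurability is assumed.

**Lemma 5.1** *(Operations on thick sets).* Let $S$ be $y$-thick.

(i) If $S\subset[-r,r]^n$, then $y\le\ln(2r)$.

(ii) The set $e^{At}S$ is $(y+\lambda t)$-thick.

(iii) For $\sigma>0$, the set $S+[0,\sigma]^n$ is $\max\{y,\ln\sigma\}$-thick.

(iv) If $Z\subset\mathbb R^{n_b}$ and $|Z|\le e^{n_by_b}/2$, then $\{x\in S:x_b\notin Z\}$ is $(y-\ln2)$-thick.

*Proof.* Each claim follows by induction on $q$. For (i), the base lies in $[-r,r]^{n_1}$. For (ii), $e^{At}$ is block lower triangular. It multiplies the measure of the base by $e^{n_1\lambda_1t}$, and acts on each section by its trailing block followed by a translation. For (iii), the new base contains the old base and a cube of side $\sigma$. For (iv), use subadditivity on the base if $b=1$, and apply the induction hypothesis to the sections otherwise. ∎

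The next result says that receiving one of $N$ records costs about $\ln N$ in total thickness, for at least one record.

**Lemma 5.2** *(Splitting a thick set).* Let a bounded $y$-thick set be the union of $S^1,\dots,S^N$. Then some $S^z$ is $(y-a)$-thick, where $a\ge0$ and

$$
\sum_{i=1}^na_i\le\ln N+M\ln(2+\ln N).
$$

*Proof.* We prove a stronger claim by induction on $q$. There is $\eta_q\in(0,1]$, depending only on $q$ and $N$, with $\ln(1/\eta_q)\le M\ln(2+\ln N)$ and the following property. For some $g\in\mathbb Z_{\ge0}^q$, at least $\eta_qe^{g_1+\dots+g_q}$ of the sets are $(y_b-g_b/n_b)_b$-thick. Since there are only $N$ sets, this forces $\sum_bg_b\le\ln(N/\eta_q)$, which proves the lemma.

Take $\eta_0=1$. For the inductive step, put

$$
\eta=\eta_{q-1},\qquad Q_1=(1+\ln(N/\eta))^{q-1},\qquad Q_2=1+\ln(2N/\eta).
$$

Apply the claim to the section over each point of the base. At most $Q_1$ vectors $(g_2,\dots,g_q)$ can result. Hence one of them works on a subset $X$ of the base with $e^{n_1y_1}/Q_1\le|X|<\infty$. Fix that vector and let $h=\eta e^{g_2+\dots+g_q}$.

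Let $X^z$ be the set of $x_1\in X$ over which the section of $S^z$ is $(y_b-g_b/n_b)_{b\ge2}$-thick. Put $f_z=|X^z|/|X|\le1$. Every point of $X$ lies in at least $h$ of the sets $X^z$. Integrating the indicators of their measurable hulls gives $\sum_zf_z\ge h$.

The terms with $f_z<\eta/(2N)$ contribute at most $h/2$ to this sum. The remaining terms lie in at most $Q_2$ classes of the form $e^{-k-1}<f_z\le e^{-k}$, with $k\in\mathbb Z_{\ge0}$. One class therefore has at least $e^kh/(2Q_2)$ members.

Set $g_1=k+1+\lceil\ln Q_1\rceil$. Each member of that class has $|X^z|\ge e^{n_1y_1-g_1}$, and there are at least $e^{g_1}h/(2e^2Q_1Q_2)$ members. The claim follows with $\eta_q=\eta/(2e^2Q_1Q_2)$. ∎

### 5.2 Effect of the model uncertainty

The perturbation in (2) is only as large as $Fx$ permits, and the controller may try to keep $Fx$ small. We show that a controller with boundedly many options cannot do so for most states. Define

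$$
\varphi_u(t)=\int_0^te^{A(t-s)}Bu(s)\,ds,\qquad \Phi_\ell(y)=\max\{y,\ \max_iy_i-\ell\}.
$$

**Lemma 5.3** *(Uncertainty spreads to every mode).* Let $S$ be bounded and $y$-thick. Let $\mathcal U$ be a set of at most $N_1=\lfloor e^{3\kappa+1}\rfloor$ integrable inputs on $[0,1]$. Then there is a bounded $(\Phi_\ell(y)+\lambda-M)$-thick set $S'$ with the following property. For each $\xi\in S'$ there are $x_0\in S$ and a bounded measurable $w$ such that, for every $u\in\mathcal U$, the solution from $x_0$ satisfies

$$
|w|\le\delta|Fx|\ \text{ on }[0,1],\qquad x(1)=\xi+\varphi_u(1).
$$

*Proof.* For $\delta=0$, take $S'=e^AS$ and $w=0$. Assume $\delta>0$ and put $k=4N_1$.

*Step 1: outputs are rarely small.* There is $\varepsilon>0$ such that, for every unit vector $\zeta$, both sets

$$
\{t\in[0,1]:|Fe^{At}\zeta|<\varepsilon\},\qquad\{t\in[0,1]:|E^Te^{A^Tt}\zeta|<\varepsilon\}
$$

have measure at most $1/(4k^2)$. Otherwise, take a convergent sequence of violating unit vectors as $\varepsilon\to0$. For the limit vector, one of the two analytic functions vanishes on a set of positive measure, and hence identically. This contradicts the observability of $(F,A)$ or the controllability of $(A,E)$.

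*Step 2: most states keep a large output.* Let $Y=\max_iy_i$ and $r=e^Y/(4k)$. Define

$$
G(x_0)=\{t\in[0,1]:|F(e^{At}x_0+\varphi_u(t))|\ge\varepsilon r/2\ \text{ for all }u\in\mathcal U\}.
$$

Call $x_0$ *bad* if $|G(x_0)|<1/2$.

Suppose there are $k$ bad points at mutual distance at least $r$. By Step 1, their images under $Fe^{At}$ are at mutual distance at least $\varepsilon r$, outside a set of times of measure at most $1/4$. At any time outside that set, each $u$ violates the inequality defining $G$ for at most one of the points. The measures of the $k$ sets $[0,1]\setminus G(x_0)$ therefore sum to at most $k/4+N_1=k/2$. Each exceeds $1/2$, a contradiction.

It follows that fewer than $k$ balls of radius $r$ cover the bad points. Choose a block $b$ with $y_b=Y$. The projection of these balls on block $b$ has measure at most $k(2r)^{n_b}\le e^{n_bY}/2$. By Lemma 5.1(iv), the set $S_0$ of points of $S$ that are not bad is $(y-\ln2)$-thick.

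*Step 3: choice of the perturbation.* Fix $x_0\in S_0$ and write $G=G(x_0)$. By Step 1,

$$
W=\int_Ge^{A(1-t)}EE^Te^{A^T(1-t)}\,dt\succeq\frac{\varepsilon^2}{4}I.
$$

For $\omega\in\mathbb R^n$, let $w(t)=E^Te^{A^T(1-t)}W^{-1}\omega$ on $G$ and $w(t)=0$ elsewhere. This signal adds $\omega$ to $x(1)$. Both $|w(t)|$ and its contribution to $Fx(t)$ are at most $M_1|\omega|$, with $M_1$ depending only on the plant and $\kappa$.

Let $\sigma=\delta\varepsilon r/(4M_1\sqrt n)$ and $\omega\in[0,\sigma]^n$. On $G$, for every $u\in\mathcal U$, we have $|Fx|\ge\varepsilon r/4$ and $|w|\le\delta\varepsilon r/4$. Thus $S'=e^AS_0+[0,\sigma]^n$ has the required property. Since $\ln\sigma\ge Y-\ell-M$, its thickness follows from Lemma 5.1(ii) and (iii). ∎

### 5.3 Upper bound on the decay rate

Let $\chi(\ell)=\sqrt{(\ln\ell)/\ell}$, with $\chi(\infty)=0$.

**Theorem 5.4** *(Every strategy yields a plan).* Let $C$ be an upper $(\kappa,\nu)$-profile for a class of strategies. There are $M,\delta_0>0$, depending only on the plant and $\kappa$, such that for $0\le\delta\le\delta_0$,

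$$
\alpha^*(\delta)\le\Lambda(\ell)+\nu+M\chi(\ell).
$$

*Proof.* Let a strategy achieve rate $\alpha$. Fix $T\ge2$ and put $C_k=C((k+1)T)-C(kT)$. For packets sent in the window $(kT,(k+1)T]$, use the delay rule that the profile provides for $s=kT$.

We choose records $z^0,z^1,\dots$ of the successive windows. Let $S_k$ be the set of values of $x(kT)$ over the runs that satisfy (2) and produce $z^0,\dots,z^{k-1}$. These sets are bounded. We also choose vectors $y^k$ such that $S_k$ is $y^k$-thick. A vector $y^0$ exists because $S_0$ contains a cube.

Suppose the choices have been made up to time $kT$. The record of $(kT,kT+1]$ takes at most $N_1$ values, so at most $N_1$ inputs are possible on that interval. Apply Lemma 5.3 to $S_k$ and these inputs, and set $w=0$ on the rest of the window.

Each point $\xi$ of $S''=e^{A(T-1)}S'$ is thereby assigned a run. That run satisfies (2) whichever input the strategy selects. Its final state is $\xi$ plus a vector that depends only on the record of the window.

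The set $S''$ is $(\Phi_\ell(y^k)+\lambda T-M)$-thick. Partition it according to the record, which takes at most $e^{C_k+\kappa+\nu T}\le e^{MT}$ values. Lemma 5.2 gives a record $z^k$ for which $S_{k+1}$ is $y^{k+1}$-thick, where

$$
y^{k+1}=\Phi_\ell(y^k)+\lambda T-M_2-a^k,\qquad a^k\ge0,\qquad\sum_ia_i^k\le C_k+\tau. \tag{7}
$$

Here $\tau=\nu T+M_2\ln T$, and $M_2$ depends only on the plant and $\kappa$.

Define $\bar y^k=\Phi_\ell(y^k)+k(M_2+\tau)$. The entries of $\bar y^k$ differ by at most $\ell$. Let $b_i^k=[\lambda_iT+\bar y_i^k-\bar y_i^{k+1}]_+$. Since $\Phi_\ell(y^{k+1})\ge y^{k+1}$, (7) gives

$$
\sum_ib_i^k\le\sum_i[a_i^k-\tau]_+\le\Big[\sum_ia_i^k-\tau\Big]_+\le C_k.
$$

For $kT\le t<(k+1)T$, set

$$
y_i(t)=\bar y_i^k+\lambda_i(t-kT)-b_i^k\,\frac{C(t)-C(kT)}{C_k},
$$

omitting the last term if $C_k=0$. Because $\bar y_i^{k+1}\ge\bar y_i^k+\lambda_iT-b_i^k$, condition (5b) holds on each closed window. Also $|y_i(t)-\bar y_i^k|\le MT$ within the window. Hence $y$ is an $(\ell+MT)$-plan.

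Since the strategy achieves $\alpha$, Lemma 5.1(i) shows that $\max_iy_i^k+\alpha kT$ is bounded above. The plan therefore has rate at least $\alpha-(M_2+\tau)/T$. With Lemma 4.1(ii),

$$
\alpha\le\Lambda(\ell)+\nu+M\Big(\frac{\ln T}{T}+\frac T\ell\Big).
$$

Take $T=\sqrt{\ell\ln\ell}$ if $\delta>0$, and let $T\to\infty$ if $\delta=0$. ∎

## 6 Robust stabilization

### 6.1 A matching design

We now turn a plan into a strategy, using the usual mode-by-mode dynamic quantizer [2,3]. Condition (5a) keeps the perturbation below the resolution in every mode.

**Theorem 6.1** *(Every plan yields a strategy).* Let $C$ be a lower $(\kappa,\nu)$-profile for a class of strategies. There are $M,\delta_0>0$, depending only on the plant and $\kappa$, such that for $0\le\delta\le\delta_0$,

$$
\alpha^*(\delta)\ge\Lambda(\ell)-\nu-M\chi(\ell).
$$

The strategies used have inter-transmission times at least $1/R^{\max}$.

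*Proof.* Fix $T\ge2$ and an $\ell'$-plan $y$, with $\ell'$ chosen below. Group the coordinates by the real part of their eigenvalue. Group $j$ has dimension $d_j$, real part $\mu_j$ and matrix $A_j$. Choose $M_3\ge1$, independent of $T$, with $\|e^{A_jT}\|_\infty\le M_3T^ne^{\mu_jT}$.

Averaging the entries of $y$ within each group preserves (5) and does not lower the rate. We may thus assume a common value $y_j$ in group $j$. Define

$$
\begin{aligned}
b_j^k&=[\mu_jT+y_j(kT)-y_j((k+1)T)]_+, & N_j^k&=\max\{1,\lfloor e^{b_j^k-\kappa-\nu T}\rfloor\},\\
\tau&=\kappa+\nu T+\ln(4M_3T^n), & r_j^k&=r_0\,e^{y_j(kT)+k\tau}.
\end{aligned}
$$

Let $\bar r^k=\max_jr_j^k$, and let $C_k$ be as in the previous proof. Since $\sum_jd_jb_j^k\le C_k\le MT$ and $N_j^k\ge\frac12e^{b_j^k-\kappa-\nu T}$, we have

$$
\prod_j(N_j^k)^{d_j}\le\max\{1,e^{C_k-\kappa-\nu T}\},\qquad
\|e^{A_jT}\|_\infty\frac{r_j^k}{N_j^k}\le\frac{r_j^{k+1}}2,\qquad
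r_j^k\le e^{MT}r_j^{k+1}. \tag{8}
$$

The encoder and decoder maintain a common estimate $\hat x^k$ satisfying

$$
\|x_j(kT)-\hat x_j^k\|_\infty\le r_j^k\quad\text{for every group }j. \tag{9}
$$

This holds initially with $\hat x^0=0$ and $r_0$ large.

At time $kT$, the encoder divides the error cube of group $j$ into $(N_j^k)^{d_j}$ equal cubes. It sends the index of the cell containing $x(kT)-\hat x^k$. By (8) and the profile property, the index is decoded by $(k+1)T$. Both sides then set $\hat x^{k+1}=e^{AT}\zeta^k$, where $\zeta^k$ is the center of that cell. Since $\|\zeta^k\|_\infty\le\bar r^k$, (8) gives $|\hat x^{k+1}|\le e^{MT}\bar r^{k+1}$.

On $[kT,kT+1]$, the decoder applies the minimum-energy input that steers the nominal model from $\hat x^k$ to zero. It applies no input on the rest of the window. Gronwall's inequality gives

$$
|x(t)|\le e^{MT}\bar r^k\qquad(kT\le t\le(k+1)T). \tag{10}
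$$

The new error $x((k+1)T)-\hat x^{k+1}$ is the sum of two terms. The first is $e^{AT}(x(kT)-\hat x^k-\zeta^k)$, which by (8) is at most $r_j^{k+1}/2$ in group $j$. The second is the response to $w$. If $\delta=0$ it vanishes, and we take $\ell'=\infty$. Otherwise, by (10), (5a) and (8), it is at most

$$
\delta e^{MT}\bar r^k\le e^{-\ell+\ell'+M_4T}\,r_j^{k+1},
$$

where $M_4$ depends only on the plant and $\kappa$. The choice $\ell'=\ell-(M_4+1)T$ makes this less than $r_j^{k+1}/2$. Thus (9) holds for all $k$.

By (10), the strategy achieves every rate smaller than that of the plan minus $\tau/T$. Lemma 4.1(ii) now gives

$$
\alpha^*(\delta)\ge\Lambda(\ell)-\nu-M\Big(\frac{\ln T}T+\frac T\ell\Big).
$$

Choose $T$ as in Theorem 5.4, with $\delta_0$ small enough that $\ell'\ge0$. Finally, no packet is sent before the previous deadline, which gives the bound on inter-transmission times. ∎

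Together with Lemma 3.1, the two theorems show that scheduled strategies satisfy

$$
|\alpha^*(\delta)-\Lambda(\ell)|\le M\chi(\ell)\qquad(0\le\delta\le\delta_0)
$$

on every channel, with $\Lambda$ computed from the data capacity.

### 6.2 Consequences for channels with blackouts

We can now say how far (1) can be improved.

**Theorem 6.2** *(Sharp data-capacity condition).* Let the plant satisfy the assumptions of Section 2.1, let $\alpha>-\lambda_1$, and put

$$
d^*=n(\lambda_1+\alpha)/\ln2.
$$

(i) On every channel with $\liminf_{t\to\infty}\mathcal D(0,t)/t>d^*$, a scheduled strategy achieves rate $\alpha$ at some level $\delta>0$.

(ii) For every $d\in(0,d^*)$, there is a piecewise constant channel with $\mathcal D(0,t)/t\to d$ on which no event-triggered strategy achieves rate $\alpha$ at any level $\delta>0$. Its bounds $R^{\max}$ and $p^{\max}$ may depend on $d$. If a single level $\delta>0$ is fixed in advance, the channel can be taken periodic.

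(iii) At level $\delta=0$, a scheduled strategy achieves rate $\alpha$ on every channel with $\liminf_{t\to\infty}\mathcal D(0,t)/t>H(\alpha)/\ln2$.

*Proof.* Claims (i) and (iii) follow from Lemma 3.1, Lemma 4.1(i) and Theorem 6.1.

For (ii), take an integer $m>d/n$ and put $f=d/(nm)$ and $R\equiv2m$. A *pulse* is an interval $(s,s+1]$ with $\bar p=m$ on $(s,s+\frac1{4m}]$ and $\bar p=0$ on the rest. A *cycle of size $j$* consists of $j$ pulses followed by a blackout of length $j(1-f)/f$. Concatenate cycles of sizes $1,2,3,\dots$

A schedule can place at most one packet in each pulse, and the deadline of a full packet lies within its pulse. Hence $\mathcal D(0,t)/t\to fnm=d$.

Now consider any event-triggered strategy. Deliver a packet sent during the pulse $(s,s+1]$ at time $s+\frac1{2m}$. This delay is allowed, and it prevents a second transmission in that pulse. The record of a pulse therefore takes at most

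$$
\sum_{p=0}^m2^{np}\le e^{c_0},\qquad c_0=(nm+1)\ln2,
$$

values. Let $c=c_0$ during pulses and $c=0$ elsewhere. Then $C=\int c$ is an upper $(2c_0,0)$-profile. The function $c$ has two slots per cycle, so Proposition 4.2 gives, for every finite $\ell$,

$$
\Lambda(\ell)=\bar v=fv(c_0)-(1-f)\lambda_1
\le\frac{d\ln2}{n}\Big(1+\frac1{nm}\Big)-\lambda_1+f(\lambda_1-\lambda_n).
$$

Here we used $v(c_0)\le c_0/n-\lambda_n$. As $m\to\infty$, the right-hand side tends to $d\ln2/n-\lambda_1<\alpha$. Fix $m$ with $\bar v<\alpha$. By Theorem 5.4 and monotonicity, every $\delta>0$ satisfies

$$
\alpha^*(\delta)\le\lim_{\delta'\downarrow0}\alpha^*(\delta')\le\bar v<\alpha.
$$

For the periodic version, give all cycles the same size $j$. The profile constants do not depend on $j$. For small $\delta'\in(0,\delta]$ and $\ell'=\ln(1/\delta')$, the same argument gives

$$
\alpha^*(\delta)\le\bar v+2f\ell'/j+M\chi(\ell').
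$$

This is less than $\alpha$ if we choose first $\delta'$ small and then $j$ large. ∎

**Remark 6.3** *(Scope of the result).* If $\|A\|_\infty=\lambda_1$, then $d^*$ equals (1). The comparison concerns the bit budget only, and we make no claim about the robustness of the particular controller in [1]. The converse uses a time-varying perturbation and does not cover constant unknown parameters.

Claim (ii) remains true if packets carry free time stamps from a clock of any fixed resolution. For large $m$, the open part of a pulse meets at most two clock ticks, so including the stamps in the record only adds $\ln2$ to $c_0$. •

The next two results concern individual channels. They hold for either class of strategies, with the corresponding $c$ from (4).

**Corollary 6.4** *(Discontinuity at zero uncertainty).* On a piecewise constant channel whose slot lengths tend to infinity,

$$
\alpha^*(0)=v\Big(\liminf_{t\to\infty}\frac1t\int_0^tc(s)\,ds\Big),\qquad
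\lim_{\delta\downarrow0}\alpha^*(\delta)=\liminf_{t\to\infty}\frac1t\int_0^tv(c(s))\,ds.
$$

*Proof.* By Lemma 3.2, for every $\nu\in(0,1]$ there is a $\kappa$ such that $\int c$ is a $(\kappa,\nu)$-profile. Apply Theorems 5.4 and 6.1, and evaluate $\Lambda$ by Lemma 4.1(i) and Proposition 4.2. For the second formula let $\delta\downarrow0$. For both, then let $\nu\downarrow0$. ∎

The loss is the gap in Jensen's inequality for $v$. It vanishes when all eigenvalues have the same real part, so it cannot be seen in scalar plants.

**Corollary 6.5** *(Capacity, blackout length and model accuracy).* Fix the plant, $R^{\max}$, $p^{\max}$ and $\varepsilon>0$. There are $P_0,\delta_1>0$ with the following property. Let the channel alternate periodically between one open slot of length $T_a$ and a blackout of length $T_b$, where $T_a+T_b\ge P_0$. Let $c$ be the value of (4) on the open slot. Then, at any level $\delta\le\delta_1$, rate $\alpha$ is achievable if $cT_a\ge\Psi(\alpha+\varepsilon)$ and is not achievable if $cT_a<\Psi(\alpha-\varepsilon)$.

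*Proof.* Here $J(s,t)\le4+2(t-s)/P$. Lemma 3.2 gives a profile with $\nu=2\kappa_0/P$ and with $\kappa$ independent of $T_a$ and $T_b$. Choose $P_0$ and $\delta_1$ so that Theorems 5.4 and 6.1 apply with $\nu+M\chi(\ell)<\varepsilon$. The result follows from Proposition 4.3. ∎

In (6), mode $i$ is charged at its own growth rate for the first $2\ln(1/\delta)/(\lambda_1-\lambda_i)$ time units of a blackout. After that it is charged at the rate $\lambda_1$. For $\alpha>-\lambda_1$ and $T_b$ large compared with $T_a$ and $\ln(1/\delta)$, the total is asymptotic to $n(\lambda_1+\alpha)T_b$.

## 7 Examples

The plant simulated in [1] has eigenvalues $3$ and $2$, and $\|A\|_\infty=5$. Take $E=F=I$ and let $\alpha\downarrow0$. The three thresholds are as follows.

| Threshold | Bits per unit time |
|---|---|
| Condition (1), from [1] | $10/\ln2\approx14.4$ |
| Best robust guarantee, Theorem 6.2(i)–(ii) | $6/\ln2\approx8.7$ |
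| Exact model, Theorem 6.2(iii) | $5/\ln2\approx7.2$ |

A stable mode makes the effect stronger. Consider

$$
A=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad B=E=F^T=\begin{bmatrix}1\\1\end{bmatrix},
$$

which has one uncertain scalar and $v(c)=\min\{c-1,c/2\}$. Let the channel have $c=6$ during the first fifth of each cycle and a blackout during the rest.

If the $j$th cycle has length $j$, Corollary 6.4 gives

$$
\alpha^*(0)=\tfrac15,\qquad\lim_{\delta\downarrow0}\alpha^*(\delta)=-\tfrac15.
$$

The nominal plant can thus be stabilized exponentially. At every level $\delta>0$, however, no strategy keeps the state uniformly bounded.

If instead all cycles have length $P$, Proposition 4.3 gives $\Lambda(\ell)=\min\{\frac15,\ \frac\ell P-\frac15\}$. By Corollary 6.5, the supremum of the levels at which exponential stabilization is possible is $\exp(-(\frac15+o(1))P)$ as $P\to\infty$.

## 8 Conclusions

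We have studied controllable plants whose modes are coupled by a small time-varying uncertainty, over known channels with bounded rate and packet size. The average data capacity that guarantees a robust decay rate $\alpha>-\lambda_1$ on all such channels has threshold $n(\lambda_1+\alpha)/\ln2$. Hence the norm in the condition of [1] can be replaced by the spectral abscissa, but the factor $n$ must remain in any robust guarantee that depends only on the average data capacity. The savings available on a particular channel are described by the allocation problem (5). Open questions include the true order of the error $\chi$, uncertainty that couples only some of the modes, and parameters with a bounded rate of variation.
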